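# The Converse of the Linking Theorem When One Set Is Compact, and Its Failure in Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a bounded set $A$ links $B$ in the sense of Schechter and Tintarev, then every $C^1$ functional that is bounded on bounded sets and satisfies $\sup_A G\le\inf_B G$ has a Cerami sequence at a level $\ge\inf_B G$. We ask whether other pairs have this property. Assume that $A$ is bounded, that one of the sets is compact, and that some $C^1$ functional separates them strictly. We show that in every Banach space of dimension other than four there are no other pairs, once the sets are replaced by their closures in the topology generated by the $C^1$ functionals. These are the ordinary closures if the space has a $C^1$ bump function. In infinite dimensions the criterion reduces to a question of contractibility. In $\mathbb R^4$ the converse is false. There we find a round 2-sphere and a compact set, neither of which links the other, such that every $C^1$ functional separating them strictly has Cerami sequences at two different levels.

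## 1. Introduction

Many existence proofs in critical point theory start from two subsets $A$, $B$ of a Banach space $E$ that separate a $C^1$ functional $G$:

$$a_0:=\sup_A G\le b_0:=\inf_B G. \tag{1.1}$$

For suitable pairs this inequality yields a Palais-Smale (PS) sequence

$$G(u_k)\to c\ge b_0,\qquad G'(u_k)\to0. \tag{1.2}$$

Schechter and Tintarev [15] gave a general topological condition for this, namely that $A$ cannot be shrunk to a point through homeomorphisms of $E$ without meeting $B$. One then says that $A$ links $B$. Schechter [13, 14] showed that the same condition yields a Cerami sequence [2],

$$G(u_k)\to c\ge b_0,\qquad (1+\|u_k\|)G'(u_k)\to0. \tag{1.3}$$

The question with which [14] opens is which pairs make (1.1) produce such sequences. Linking is a sufficient condition. Is it necessary?

We answer this in every Banach space, for pairs in which $A$ is bounded, one set is compact, and strict separation is possible. If $\dim E\ne4$, linking is necessary. The only adjustment is that each set must first be enlarged by the points that $C^1$ functionals cannot separate from it. If $\dim E=4$, linking is not necessary, even when $A$ is the sphere of the saddle point theorem. There are sets in $\mathbb R^4$ that force Cerami sequences although a homeomorphism carries them to opposite sides of a hyperplane. We also show that the adjustment and the compactness assumption cannot be omitted. Unbounded sets $A$ are not treated.

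The closest earlier results are those of Schechter and Tintarev [16, 17] (cf. also [19]). In Hilbert space, with one set compact, they found a necessary and sufficient condition for separation to produce PS sequences in a restricted class of functionals. Roughly speaking, it says that no diffeomorphic image of a sphere separates the sets. That condition involves the differentiable structure. Our theorems determine when it can be replaced by a topological one, and they require no smoothness of the space.

In finite dimensions we rely on several deep theorems of topology, which are stated in Section 8. It is known that topological and smooth separation of compact sets differ in $\mathbb R^4$ (cf. Gompf [6, Proposition 3.8]). We add the consequence for critical points, and the reduction of one of the sets to a round sphere. In infinite dimensions the construction is direct. It borrows Klee's device of moving a compact set through a graph [9], and Leduc's device of integrating along rays (cf. [4, Section II.5]).

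The results are stated in Sections 2 and 3, and examples are given in Section 4. The main proofs occupy Sections 5–9.

## 2. Linking and Cerami pairs

All spaces are real and nonzero, and the sets $A$, $B$ are nonempty. We write $B_r$ for the open ball of radius $r$ about the origin. Let $\Phi$ consist of the continuous maps $\Gamma:E\times[0,1]\to E$ with the following properties:

1. $\Gamma(0)=I$;
2. $\Gamma(t)$ is a homeomorphism of $E$ for $t<1$, and $\Gamma(t)^{-1}u$ is continuous on $E\times[0,1)$;
3. $\Gamma(1)$ is constant, and $\Gamma(t)\to\Gamma(1)$ uniformly on bounded sets as $t\to1$;
4. $\Gamma(t)u$ and $\Gamma(t)^{-1}u$ remain bounded when $u$ is bounded and $t\le t_0<1$.

**Definition 2.1** [15]. $A$ *links* $B$ if $A\cap B=\emptyset$ and every $\Gamma\in\Phi$ satisfies $\Gamma(t)A\cap B\neq\emptyset$ for some $t\in(0,1]$.

**Theorem 2.2** [14, Corollary 2.3]. *Suppose that $A$ links $B$, that $G\in C^1(E,\mathbb R)$ satisfies (1.1), and that*

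$$a:=\inf_{\Gamma\in\Phi}\ \sup_{0\le t\le1,\ u\in A}G(\Gamma(t)u)<\infty. \tag{2.1}$$

*Then there is a sequence satisfying (1.3) with $c=a$.*

The choice $\Gamma(t)=(1-t)I$ shows that (2.1) holds if $A$ is bounded and $G$ is bounded on bounded sets. It holds for every $G$ if $A$ is compact.

**Definition 2.3.** $(A,B)$ is a *Cerami pair* if every $G\in C^1(E,\mathbb R)$ that is bounded on bounded sets and satisfies (1.1) has a sequence (1.3).

For $S\subset E$ we define the *hull*

$$\widehat S=\Big\{u\in E:\ G(u)\ge\inf_S G\ \text{ for all } G\in C^1(E,\mathbb R)\Big\}. \tag{2.2}$$

It is the closure of $S$ in the topology generated by the $C^1$ functionals. Each such functional has the same infimum and supremum on $\widehat S$ as on $S$. Thus (1.1) depends only on $\widehat A$ and $\widehat B$, and $\widehat S$ is its own hull.

The hull is closed, and linear functionals show that it lies in the closed convex hull of $S$. If $S$ is compact, then $\widehat S=S$. Indeed, for $u\notin S$ there are finitely many $\ell_i\in E^*$ such that $\sum\ell_i(v-u)^2$ has a positive minimum over $v\in S$.

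A *bump function* is a nonzero $C^1$ functional with bounded support. If $E$ has one, translating and scaling it shows that $\widehat S$ is the ordinary closure of $S$. Hilbert spaces and spaces with separable dual have bump functions, while $\ell^1$ and $C[0,1]$ do not [4].

We make the following assumption.

**(H)** $A$ is bounded, $A$ or $B$ is compact, and $a_0<b_0$ for at least one $G\in C^1(E,\mathbb R)$.

It implies that $\widehat A\cap\widehat B=\emptyset$. For disjoint closed sets in a space with a bump function, the last part of (H) follows from the others (Lemma 5.1).

**Theorem 2.4.** *Let $E$ be a Banach space with $\dim E\ne4$, and assume (H). The following are equivalent:*

*(a) $\widehat A$ links $\widehat B$;*

*(b) $(A,B)$ is a Cerami pair;*

*(c) every $G\in C^1(E,\mathbb R)$ that is bounded on bounded sets and satisfies $a_0<b_0$ has a sequence (1.3).*

*If $E$ has a bump function, they are also equivalent to*

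*(c′) every $G$ as in (c) has a sequence (1.2).*

A set $K$ is *contractible in* $\Omega$ if $K\subset\Omega$ and the inclusion is homotopic in $\Omega$ to a constant. In infinite dimensions this notion can replace the class $\Phi$.

**Theorem 2.5.** *Let $\dim E=\infty$, and assume (H). If $A$ is compact, then $(A,B)$ is a Cerami pair if and only if $A$ is not contractible in $E\setminus\widehat B$. If $B$ is compact, then $(A,B)$ is a Cerami pair if and only if $B$ is not contractible in the unbounded component of $E\setminus\widehat A$.*

In semilinear problems the gradient is often a compact perturbation of a multiple of the identity. The next theorem shows that, for compact $A$, no further pairs are gained by considering only such functionals.

**Theorem 2.6.** *Let $E$ be a Hilbert space with $\dim E\neq4$. Let $A$ be compact and $B$ closed and disjoint from $A$, and suppose that $A$ does not link $B$. Then there are a finite-dimensional subspace $X$ with orthogonal projection $P$, a point $p\in X$, and $k\in C_c^\infty(X)$ such that*

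$$G(u)=\|u-p\|^2+k(Pu) \tag{2.3}$$

*satisfies $a_0<b_0$ and the PS condition, and has no critical point other than its unique minimum.*

The restriction on the dimension is essential.

**Theorem 2.7.** *There are a round 2-sphere $A\subset\mathbb R^4$ and a compact set $B\subset\mathbb R^4\setminus A$ with the following properties.*

*(i) A homeomorphism of $\mathbb R^4$ carries $A$ and $B$ into opposite open half-spaces. Neither set links the other.*

*(ii) Every $G\in C^1(\mathbb R^4,\mathbb R)$ satisfying (1.1) has a Cerami sequence at a level $\ge b_0$ and a Cerami sequence at a level $\le a_0$.*

For this pair, a functional that satisfies $a_0<b_0$ and the Cerami condition has at least two critical points. Yet by (i) the sets are strictly separated by a continuous function that is linear in suitable continuous coordinates.

## 3. Some consequences

We first determine the spaces in which Theorem 2.2 has a converse without reference to hulls.

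**Corollary 3.1.** *The following properties of a Banach space $E$ are equivalent:*

*(i) if $A$ is compact, $B$ is closed, and $(A,B)$ is a Cerami pair satisfying (H), then $A$ links $B$;*

*(ii) $E$ has a bump function and $\dim E\ne4$.*

*Proof.* Theorem 2.4 shows that (ii) implies (i). If (ii) fails, then (i) fails by Theorem 2.7 or by Example 4.1 below. □

For linking sets, [13, 14] improve PS sequences to Cerami sequences. We can now do this without assuming that the sets link.

**Corollary 3.2.** *Let $E$ have a bump function, and assume (H). If (c′) holds, then $(A,B)$ is a Cerami pair. This includes the case $\dim E=4$.*

*Proof.* For $\dim E\ne4$, use Theorem 2.4. For $\dim E=4$, apply Proposition 8.1 below to the closures of the sets. □

**Corollary 3.3.** *Let $h:E\to E_1$ be a homeomorphism between Banach spaces with bump functions, where $\dim E\ne4$. Let $A$ be compact and $B$ closed and disjoint from $A$. Then $(A,B)$ is a Cerami pair if and only if $(h(A),h(B))$ is one. This is false if $\dim E=4$.*

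*Proof.* In infinite dimensions, use Theorem 2.5. In finite dimensions bounded sets are relatively compact, so conjugation by $h$ preserves properties 1–4 of Section 2. Hence it preserves linking, and Theorem 2.4 applies. The last statement follows from Theorem 2.7, since a nonzero linear functional has no Cerami sequences. □

## 4. Two examples

The first example shows that the hulls are needed.

**Example 4.1.** Suppose that $E$ has no bump function. Write $E=\mathbb Re\oplus Z$, where $Z$ is the kernel of some $\ell\in E^*$. Then $Z$ has no bump function either. Take

$$A=\{e,-e\},\qquad B=\{z\in Z:\|z\|\ge1\}.$$

The functional $-\ell^2$ separates the sets strictly. The map $\Gamma(t)=(1-t)I$ shows that $A$ does not link $B$.

If $G\in C^1(E,\mathbb R)$ satisfied $G(z)<\inf_BG$ at some $z\in Z$, a suitable smooth function of $G|_Z$ would be a bump function on $Z$. Hence $\widehat B=Z$. Every path from $e$ to $-e$ meets $Z$, so $A$ links $\widehat B$. By Theorem 2.2, $(A,B)$ is a Cerami pair.

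The second example shows that compactness cannot be replaced by boundedness.

**Example 4.2.** *In a separable infinite-dimensional Hilbert space there is a Cerami pair of disjoint closed bounded sets such that $A$ does not link $B$.*

Such sets can be strictly separated, because the space has smooth partitions of unity.

*Proof.* Write $E=\mathbb R\times\mathbb R\times Z$, with points $(x,y,z)$, and let $\{e_k\}$ be an orthonormal sequence in $Z$. Put

$$C_k=\{x>0,\ |y|<1/4,\ \|z-e_k\|<1/2\},$$

$$A_0=\{0\le x\le2,\ |y|\le1,\ \|z\|\le2\}\setminus\bigcup_kC_k,\qquad B=\{(1,0,e_k):k\ge1\}.$$

Define $\Gamma_0\in\Phi$ by first multiplying $x$ by a factor decreasing from $1$ to $1/4$, and then contracting linearly to the origin. The first stage maps $A_0$ into itself. During the second, the image of $A_0$ lies in $\{x\le1/2\}$. Thus $\Gamma_0(t)A_0$ never meets $B$.

Choose a continuous $\omega:Z\to\mathbb R$ equal to $2\pi k$ for $\|z-e_k\|\le1/2$, and set

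$$h(x,y,z)=(x,\ y+\sin(\omega(z)x),\ z),\qquad A=h(A_0).$$

The homeomorphism $h$ fixes $B$ and moves no point by more than $1$. Hence $h\Gamma_0h^{-1}\in\Phi$, and $A$ does not link $B$.

Suppose that $G$ is as in Definition 2.3 but has no sequence (1.3). Let $m=\sup_{B_3}G$. There is a $\delta>0$ such that $\|G'\|\ge\delta$ on $B_3\cap\{G\ge b_0\}$. On $\{G'\ne0\}$ take a locally Lipschitz pseudo-gradient $Y$ with $\|Y\|\le1$ and $G'Y\ge\|G'\|/2$.

The open set $R_k=h(C_k)\cap\{x<2\}$ has its closure in $B_3$ and its boundary in $A\cup\{x=2\}$. Follow $Y$ from $(1,0,e_k)$. While the trajectory is in $\overline{R_k}$, it can be continued, and $G$ increases at a rate $\ge\delta/2$. It therefore reaches $\partial R_k$ within the time $T=2(m-b_0)/\delta$. At that point $G>b_0\geq a_0$, so $x=2$.

On the way from $x=1$ to $x=2$, the coordinate $y$ passes at least $k$ times from above $3/4$ to below $-3/4$. The trajectory thus has length at least $k$. Its speed is at most $1$, so this is impossible for $k>T$. □

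## 5. Cut-off functions

A general Banach space has no smooth partitions of unity, and a $C^1$ functional may have an unbounded derivative on bounded sets. The lemmas of this section deal with both difficulties. We will often use the fact that integrating a jointly $C^1$ function over a compact set of parameters in $\mathbb R^d$ gives a $C^1$ functional.

**Lemma 5.1.** *Let $K$ be compact and disjoint from $S=\widehat S$. Then there is an $f\in C^1(E,[0,1])$ that equals $1$ near $K$ and vanishes on $S$.*

*Proof.* For each $u\in K$, some $C^1$ functional is smaller at $u$ than its infimum on $S$. Composing it with a smooth function gives $f_u\in C^1(E,[0,1])$ equal to $1$ near $u$ and to $0$ on $S$. Choose a finite subcover of $K$, and take $f=1-\prod_i(1-f_{u_i})$. □

**Lemma 5.2.** *Let $Q\subset\mathbb R^d$ be a closed ball, and let $F\in C^1(\mathbb R^d\times E,[0,1])$. There is an $f_1\in C^1(E,[0,1])$ such that $f_1(u)=1$ if $F(\cdot,u)\equiv1$ on $Q$, and $f_1(u)=0$ if $F(\cdot,u)$ has a zero in $Q$.*

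*Proof.* Let

$$J(u)=\frac1{|Q|}\int_QF(\alpha,u)^{-d}\,d\alpha\in[1,\infty].$$

If $F(\cdot,u)$ has no zero in $Q$, then $J$ is finite and $C^1$ near $u$. If $F(\alpha_0,u)=0$ with $\alpha_0\in Q$, then $F(\alpha,u)\le C|\alpha-\alpha_0|$ on $Q$, so $J(u)=\infty$. In that case Fatou's lemma gives $J>2$ near $u$. Take $f_1=\theta(J)$, where $\theta$ is smooth with values in $[0,1]$, $\theta(1)=1$, and $\theta=0$ on $[2,\infty]$. □

Now let $E=X\oplus Z$, with $X$ finite-dimensional and $Z$ closed. For $\alpha=(\xi,r)\in X\times\mathbb R$ define

$$\tau_\alpha(x+z)=x+\xi+e^rz,\qquad x\in X,\ z\in Z. \tag{5.1}$$

Then $\tau_\alpha\tau_\beta=\tau_{\alpha+\beta}$. Fix a Euclidean norm $|\alpha|$ on $X\times\mathbb R$.

**Lemma 5.3.** *For $K$, $S$ as in Lemma 5.1, there is a $\chi\in C^1(E,[0,1])$ that equals $1$ on $K$, vanishes on $S$, and satisfies*

$$|\chi(\tau_\alpha u)-\chi(u)|\le C|\alpha|,\qquad u\in E,\ \alpha\in X\times\mathbb R. \tag{5.2}$$

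*Proof.* Choose $\rho>0$ so that the compact set $K'=\{\tau_\alpha u:|\alpha|\le2\rho,\ u\in K\}$ misses $S$. Let $f$ be given by Lemma 5.1 for $K'$ and $S$. Apply Lemma 5.2 to $F(\alpha,u)=f(\tau_\alpha u)$ and $Q=\{|\alpha|\le\rho\}$. For $\beta\in Q$ we then have $f_1(\tau_\beta u)=1$ if $u\in K$, and $f_1(\tau_\beta u)=0$ if $u\in S$.

Take a smooth probability density $j$ supported in $Q$, and put

$$\chi(u)=\int f_1(\tau_\beta u)\,j(\beta)\,d\beta.$$

This has the required values on $K$ and $S$. A change of variables bounds the left side of (5.2) by $\|j(\cdot-\alpha)-j\|_{L^1}\le C|\alpha|$. □

## 6. Homotopies and differential equations

In infinite dimensions, any homotopy of a compact set can be followed closely by a flow in finitely many variables. The flow first records the position of each point in some unused coordinates. It then reads those coordinates to decide where to send the point.

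**Lemma 6.1.** *Let $\dim E=\infty$, let $K\subset E$ be compact, and let $H:K\times[0,1]\to E$ be continuous with $H(u,0)=u$. Let $\varepsilon>0$. There are a bounded projection $P$ onto a finite-dimensional subspace $X$ and a smooth, compactly supported $V:[0,1]\times X\to X$ such that the flow $\sigma(t)$ of $u'=V(t,Pu)$ satisfies*

$$d\big(\sigma(t)u,\ H(K\times[0,1])\big)<\varepsilon,\qquad\|\sigma(1)u-H(u,1)\|<\varepsilon \tag{6.1}$$

*for $u\in K$ and $0\le t\le1$. One can require $X$ to contain any given finite set. In a Hilbert space one can take $P$ orthogonal.*

*Proof.* By the Stone-Weierstrass theorem, $H(u,t)-u$ is a uniform limit on $K\times[0,1]$ of polynomials, with coefficients in $E$, in $t$ and finitely many continuous linear functionals of $u$. Subtracting their values at $t=0$, we obtain

$$\Big\|H(u,t)-u-\sum_{j=1}^m\lambda_j(u)\gamma_j(t)\Big\|<\frac\varepsilon3,\qquad u\in K,\ 0\le t\le1. \tag{6.2}$$

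Here the $\gamma_j$ are smooth paths in a finite-dimensional subspace $F$, with $\gamma_j(0)=0$. The $\lambda_j$ are smooth functions of finitely many elements of $E^*$. After cutting them off in these variables, we may assume that one constant $L$ bounds $|\lambda_j|$ on $E$, the Lipschitz constants of the $\lambda_j$, and $\|\gamma_j(t)\|$.

Choose $\delta>0$, and then $\eta>0$, so that

$$2mL\delta<\frac\varepsilon3,\qquad mL\Big(2mL\eta+\frac\eta\delta\Big)<\frac\varepsilon3. \tag{6.3}$$

Enlarge $F$, keeping it finite-dimensional, so that $d(u,F)<\eta$ on $K$. Take an Auerbach basis of an $m$-dimensional subspace of $E/F$. Lift its vectors to $E$, and extend its coordinate functionals by the Hahn-Banach theorem. This gives $y_j\in E$ and $y_j^*\in E^*$ with

$$\|y_j\|\le2,\qquad\|y_j^*\|=1,\qquad y_j^*|_F=0,\qquad y_i^*(y_j)=\delta_{ij}.$$

Put $\pi u=u-\sum y_j^*(u)y_j$. For $u\in K$ we have $|y_j^*(u)|<\eta$ and $\|\pi u-u\|\le2m\eta$. Define

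$$V_1(u)=\delta\sum_j\lambda_j(\pi u)y_j,\qquad V_2(t,u)=\frac1\delta\sum_jy_j^*(u)\gamma_j'(t).$$

The map $\pi$ is constant along trajectories of $V_1$, and each $y_j^*$ is constant along trajectories of $V_2$. The two flows are therefore

$$u\mapsto u+tV_1(u),\qquad u\mapsto u+\frac1\delta\sum_jy_j^*(u)\gamma_j(t).$$

In unit time the first flow moves $u\in K$ by less than $\varepsilon/3$, to $u_1=u+V_1(u)$. Moreover,

$$\Big|\frac{y_j^*(u_1)}\delta-\lambda_j(u)\Big|=\Big|\frac{y_j^*(u)}\delta+\lambda_j(\pi u)-\lambda_j(u)\Big|\le\frac\eta\delta+2mL\eta.$$

By (6.2) and (6.3), the second flow takes $u_1$ at time $t$ to a point within $\varepsilon$ of $H(u,t)$. Run the two flows in succession during $[0,1]$, with smooth changes of time that are stationary near the junction. The resulting field $V$ is smooth, and its flow satisfies (6.1).

The field takes values in a finite-dimensional subspace and depends on $u$ only through finitely many functionals. Let $Z_0$ be their common kernel. Choose a finite-dimensional $X$ that contains the values of $V$ and the given finite set, and satisfies $X+Z_0=E$. Let $Z$ be a closed complement of $X\cap Z_0$ in $Z_0$. In a Hilbert space take $X\supset Z_0^\perp$ and $Z=X^\perp$.

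Then $E=X\oplus Z$, and $V(t,u)=V(t,Pu)$ for the projection $P$ along $Z$. Finally, multiply $V$ by a function in $C_c^\infty(X)$ that equals $1$ on the compact set $\{P\sigma(t)u:u\in K,\ 0\le t\le1\}$. □

**Proposition 6.2.** *Let $\dim E=\infty$ and $S=\widehat S$. Suppose that the compact set $K$ is contractible in $E\setminus S$ to a point $p$. For each $\varepsilon>0$ there is a $C^1$ diffeomorphism $g$ of $E$ such that $g=I$ on $S$, $g(K)\subset p+B_\varepsilon$, $g-I$ is bounded, and*

$$\|(g^{-1})'(v)p\|\le C,\qquad\|(g^{-1})'(v)v\|\le C(1+\|v\|),\qquad v\in E. \tag{6.4}$$

*Proof.* Let $H$ be the contraction. We may take $\varepsilon$ smaller than the distance from its image to $S$. Apply Lemma 6.1 with $p\in X$, and put $Z=\ker P$. The compact set $\{\sigma(t)u:u\in K,\ 0\le t\le1\}$ misses $S$. Let $\chi$ be given for these two sets by Lemma 5.3, and let $g$ be the time-one map of

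$$u'=\chi(u)V(t,Pu). \tag{6.5}$$

The right side is $C^1$ and bounded, so $g$ is a $C^1$ diffeomorphism and $g-I$ is bounded. By uniqueness of solutions, $g=I$ on $S$ and $g=\sigma(1)$ on $K$.

Write $v=x+z$ with $x\in X$, $z\in Z$, and let $\alpha=(\xi,r)$. Equation (6.5) preserves the $Z$ component. Hence $g^{-1}(\tau_\alpha v)=w_\alpha(0)+e^rz$, where $w_\alpha$ is the solution in $X$ of

$$w'=\chi(w+e^rz)V(t,w),\qquad w(1)=x+\xi.$$

By (5.2), the right side is Lipschitz in $(w,r)$ with a constant independent of $z$. Gronwall's inequality gives $\|w_\alpha(0)-w_0(0)\|\le C|\alpha|$, with $C$ independent of $v$. Differentiating at $\alpha=0$, we find

$$\|(g^{-1})'(v)(\xi+rz)\|\le C|(\xi,r)|+|r|\,\|z\|.$$

The choices $(\xi,r)=(p,0)$ and $(\xi,r)=(x,1)$ give (6.4). □

## 7. Infinite dimensions

*Proof of Theorem 2.5, and of Theorem 2.4 for $\dim E=\infty$.* In any dimension, (a) implies (b) by Theorem 2.2 applied to the hulls. Clearly (b) implies (c), and (c) implies (c′). Let (d) denote the noncontractibility condition in the relevant part of Theorem 2.5. It remains to show that (d) implies (a), and that if (d) fails, then so does (c), and so does (c′) when $E$ has a bump function.

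*Case 1: $A$ is compact.* If (a) fails, some $\Gamma\in\Phi$ contracts $A$ in $E\setminus\widehat B$. Thus (d) implies (a).

Suppose that $A$ is contractible in $E\setminus\widehat B$ to a point $p$. Translations preserve Cerami sequences, so we may take $p=0$. Choose $\varepsilon$ with $B_{2\varepsilon}\cap\widehat B=\emptyset$. Let $g$ be given by Proposition 6.2 with $K=A$ and $S=\widehat B$.

By Lemma 5.1 there is an $f$ that vanishes on $\widehat B$ and equals $1$ near the compact set $\{sv:0\le s\le2,\ v\in g(A)\}$. Apply Lemma 5.2 to $F(s,v)=f(sv)$ and $Q=[1,2]$. The resulting $f_1$ equals $1$ on some ball $B_\rho$, and

$$f_1(sv)=1\quad(v\in g(A),\ 0\le s\le1),\qquad f_1(sv)=0\quad(v\in B,\ \tfrac12\le s\le1).$$

Define

$$N(v)=\int_0^1\frac{1-f_1(sv)}{s^2}\,ds. \tag{7.1}$$

The integrand vanishes for $s\|v\|<\rho$. Hence $N\in C^1(E,\mathbb R)$ and $0\le N(v)\le\|v\|/\rho$. Also, $N=0$ on $g(A)$ and $N\ge1$ on $B$. For $t>0$ we have $N(tv)=t\int_0^t(1-f_1(sv))s^{-2}ds$, and therefore

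$$N'(v)v=N(v)+1-f_1(v)\ge N(v). \tag{7.2}$$

Let $G=N\circ g$. It is bounded on bounded sets, and $a_0=0<1\le b_0$. With $v=g(u)$, (6.4) and (7.2) give

$$G(u)\le N'(v)v=G'(u)\big[(g^{-1})'(v)v\big]\le C(1+\|u\|)\|G'(u)\|. \tag{7.3}$$

Thus $G$ has no Cerami sequence at a positive level, and (c) fails.

If $E$ has a bump function, every closed set is its own hull. We can then require $f$ to vanish also outside a large ball $B_R$. In that case $f_1$ vanishes outside $B_R$, and $N(v)\ge\|v\|/R-1$. Every PS sequence of $G$ is then bounded, and so is a Cerami sequence. Hence (c′) fails.

*Case 2: $B$ is compact.* Choose $R$ with $\widehat A\subset B_R$. If (a) fails, there is a $\Gamma\in\Phi$ with $\Gamma(t)\widehat A\cap B=\emptyset$ for all $t$. The point $\Gamma(1)E$ is not in $B$, so $\Gamma(t_0)\overline{B_R}$ misses $B$ for some $t_0<1$. The homotopy $\Gamma(t)^{-1}$, $0\le t\le t_0$, thus carries $B$ out of $\overline{B_R}$ without meeting $\widehat A$.

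Move the image radially to the sphere $\partial B_{R+1}$. Being compact, it omits some point $-p$ of that sphere. The straight-line homotopy to $p$, projected radially to the sphere, contracts it. Hence $B$ is contractible in the unbounded component of $E\setminus\widehat A$. This shows that (d) implies (a).

Now suppose that (d) fails. The unbounded component is path connected, so $B$ is contractible in it to a point $p$ with $\|p\|=R+1$. Apply Proposition 6.2 with $K=B$, $S=\widehat A$, and $\varepsilon=1/2$. Choose $\ell\in E^*$ with $\|\ell\|=1$ and $\ell(p)=R+1$, and put $G=\ell\circ g$.

Then $G$ is bounded on bounded sets, $a_0\le R$, and $b_0\ge R+1/2$. By (6.4),

$$R+1=G'(u)\big[(g^{-1})'(g(u))p\big]\le C\|G'(u)\|.$$

So $G$ has no PS sequence at any level, and both (c) and (c′) fail. □

*Proof of Theorem 2.6 for $\dim E=\infty$.* Since $A$ does not link $B$, there is a contraction $H$ of $A$ in $E\setminus B$ to a point $p$. Let $4\varepsilon$ be the distance from its image to $B$. Apply Lemma 6.1 with $P$ orthogonal, $p\in X$, and $X$ so large that $\|u-Pu\|<\varepsilon$ on $A$.

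The flow preserves $u-Pu$. The compact set $\{P\sigma(t)u:u\in A,\ 0\le t\le1\}$ is therefore at distance at least $2\varepsilon$ from $B$. Choose $\chi\in C_c^\infty(X)$ equal to $1$ on this set and supported in $\{x\in X:d(x,B)>\varepsilon\}$. Let $g$ be the time-one map of $u'=\chi(Pu)V(t,Pu)$, and put

$$G(u)=\|g(u)-p\|^2=\|g(Pu)-p\|^2+\|u-Pu\|^2.$$

This has the form (2.3), and its only critical point is $g^{-1}(p)$. It satisfies the PS condition because $G'(u)-2(u-p)$ stays in a compact set.

By (6.1), $\max_AG<\varepsilon^2$. Let $u\in B$. If $\|u-Pu\|\ge\varepsilon$, then $G(u)\ge\varepsilon^2$. Otherwise $\chi(Pu)=0$, so $g(u)=u$ and $G(u)\ge16\varepsilon^2$. Hence $a_0<b_0$. □

## 8. Finite dimensions

The choice of norm is now irrelevant, and we take $E=\mathbb R^n$. An open subset of a smooth $n$-manifold is a *topological cell* if it is homeomorphic to $\mathbb R^n$. It is a *smooth cell* if it is diffeomorphic to $\mathbb R^n$. We will use the following known theorems, in which manifolds are second countable and have no boundary.

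**(T1)** (Edwards and Kirby [5, Corollary 1.2].) Let $K$ be a compact subset of a manifold $M$. Let $h_t$, $0\le t\le1$, be an isotopy of embeddings into $M$ of an open neighborhood of $K$, starting at the inclusion. Then some homeomorphism of $M$ agrees with $h_1$ on $K$.

**(T2)** (Moise and Munkres [11, 12] for $n\le3$, Stallings [18] for $n\ge5$.) If $n\ne4$, every topological cell in $\mathbb R^n$ is a smooth cell.

**(T3)** (Palais and Cerf; cf. [8, Chapter 8, Theorem 3.1].) Two orientation-preserving smooth embeddings of a closed $n$-ball in a connected oriented smooth $n$-manifold differ by a compactly supported diffeomorphism of the manifold.

**(T4)** (Casson, Freedman, and Donaldson; cf. [3] and [7, Section 9.3].) There is a topological cell in the standard $\mathbb R^4$ that is not a smooth cell.

**(T5)** (Brown and Stallings; cf. [10].) If every compact subset of a smooth $n$-manifold lies in a smooth cell, then the manifold is diffeomorphic to $\mathbb R^n$.

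**(T6)** (Brown [1].) Let $\Delta\subset\mathbb R^4$ be a closed round ball, and let $\varphi$ be a topological embedding into $\mathbb R^4$ of an open neighborhood of $\Delta$. Then $\varphi|_\Delta$ extends to a homeomorphism of $\mathbb R^4$.

Statement (T6) is a standard form of the generalized Schoenflies theorem. The closure of the complement of $\varphi(\Delta)$ in $S^4$ is a ball, and one extends $\varphi$ over it by coning, with vertex at infinity.

The next proposition is a version, for $C^1$ functionals and Cerami sequences, of the smooth criterion of [16, 17]. It holds for every $n$.

**Proposition 8.1.** *Let $A\subset\mathbb R^n$ be compact, and let $B$ be closed and disjoint from $A$. The following are equivalent:*

*(i) $(A,B)$ is not a Cerami pair;*

*(ii) $A$ lies in a smooth cell that misses $B$;*

*(iii) there is a compactly supported diffeomorphism $g$ of $\mathbb R^n$ with $|g|<1$ on $A$ and $|g|>2$ on $B$.*

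*In that case $G=|g|^2$ satisfies $a_0<b_0$ and has no sequence (1.2).*

*Proof.* Assume (i), and let $G$ satisfy (1.1) without having a sequence (1.3). Take an open ball $D\supset A$ and a number $m>\max(b_0,\sup_DG)$. There is a $\delta>0$ such that

$$(1+|u|)|G'(u)|>\delta\quad\text{on }\Sigma=\{b_0-\delta\le G\le m\},$$

since otherwise there would be a Cerami sequence at a level in $[b_0,m]$.

Near each $u_0\in\Sigma$ take the constant field $-(1+|u_0|)G'(u_0)/|G'(u_0)|$, and off $\Sigma$ take the zero field. A smooth partition of unity gives a smooth field $W$ with

$$|W(u)|\le2(1+|u|),\qquad G'\cdot W\le0\ \text{ on }\mathbb R^n,\qquad G'\cdot W\le-\delta\ \text{ on }\Sigma.$$

Its flow $\sigma(t)$ is complete. Fix $T>(m-b_0)/\delta$. Then $G<b_0$ on $\sigma(T)D$, so this smooth cell misses $B$.

We also have $G(\sigma(t)u)<b_0$ for $u\in A$ and $t>0$. Since $A\cap B=\emptyset$, the compact set $\bigcup_{0\le t\le T}\sigma(t)A$ misses $B$. Take $\chi\in C_c^\infty(\mathbb R^n\setminus B)$ equal to $1$ on this set, and let $\tilde\sigma$ be the flow of $\chi W$. The diffeomorphism $\tilde\sigma(T)$ fixes $B$ and agrees with $\sigma(T)$ on $A$. Hence $\tilde\sigma(T)^{-1}\sigma(T)D$ is a smooth cell that contains $A$ and misses $B$. This proves (ii).

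Assume (ii). Choose an orientation-preserving diffeomorphism $\varphi$ of $\mathbb R^n$ onto the cell, with $A\subset\varphi(B_1)$. By (T3), there is a compactly supported diffeomorphism $g$ with $g\circ\varphi=I$ on $\overline{B_2}$. This proves (iii).

Assume (iii). The functional $|g|^2$ separates the sets strictly, is coercive, and has $0$ as its only critical value. It therefore has no PS sequence at a positive level. This proves (i) and the last statement. □

**Lemma 8.2.** *Let $A$, $B$ be as in Proposition 8.1. If $A$ does not link $B$, then $A$ lies in a topological cell that misses $B$.*

*Proof.* Put $M=\mathbb R^n\setminus B$, and take $\Gamma\in\Phi$ with $\Gamma(t)A\subset M$ for all $t$. Let $D\subset M$ be an open ball about the point $\Gamma(1)E$. Choose $t_0<1$ with $\Gamma(t_0)A\subset D$.

By compactness, $A$ has an open neighborhood that $\Gamma(t)$ maps into $M$ for all $t\le t_0$. By (T1), some homeomorphism $h$ of $M$ agrees with $\Gamma(t_0)$ on $A$. The required cell is $h^{-1}(D)$. □

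*Proof of Theorems 2.4 and 2.6 for finite $n\neq4$.* The hulls are the closures, and $\overline A$ is compact. We have already seen that (a), (b), (c), (c′) imply one another in that order. Suppose that (a) fails. By Lemma 8.2, $\overline A$ lies in a topological cell that misses $\overline B$. By (T2), this cell is smooth. The functional $|g|^2$ of Proposition 8.1 now shows that (c′) fails. It also has all the properties required in Theorem 2.6, with $X=E$ and $p=0$. □

## 9. Dimension four

*Proof of Theorem 2.7.* We work in $S^4=\mathbb R^4\cup\{\infty\}$. Let $U\subset\mathbb R^4$ be given by (T4). By (T5), there is a compact set $K\subset U$ such that

$$\text{no smooth cell in }U\text{ contains }K. \tag{9.1}$$

The set $B$ will consist of a topological ball containing $K$, a topological ball containing $S^4\setminus U$, and an arc joining them. The set $A$ will be a small sphere around the arc.

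*Step 1. There are disjoint closed round balls $\Delta$, $\Delta'$ and a homeomorphism $h:\mathbb R^4\to U$ such that $h=I$ on $\Delta$ and $K\subset h(\Delta')$.*

Take a homeomorphism $h_0:\mathbb R^4\to U$ with $K\subset h_0(B_1)$, and a closed round ball $\Delta\subset U\setminus h_0(\overline{B_2})$. By (T6), $h_0^{-1}|_\Delta$ extends to a homeomorphism $e$ of $\mathbb R^4$. Note that $e(\Delta)$ misses $\overline{B_2}$.

Let $\Delta'\subset e^{-1}(B_2)$ be a closed round ball centered at $q=e^{-1}(0)$. It is disjoint from $\Delta$. Since $e(\Delta')$ is a neighborhood of $0$, there is a radial homeomorphism $s$ of $\mathbb R^4$, equal to the identity outside $B_2$, with $s(B_1)\subset e(\Delta')$. Then $h=h_0\circ s^{-1}\circ e$ has the required properties.

*Step 2. Construction of the sets.*

Let $O$ be an open round ball centered at $q$ and containing $\Delta\cup\Delta'$. Let $\gamma_0$ be the closed radius of $O$ through the center $o$ of $\Delta$. Put

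$$C=h(\Delta'),\qquad\gamma=h(\gamma_0),\qquad D=S^4\setminus h(O),\qquad B=C\cup\gamma\cup D.$$

The sets $C$ and $D$ are compact and connected (for $D$ this follows from (T6)). They are disjoint from each other and from $\Delta$. The arc $\gamma$ runs from $C$ to $D$ and meets $\Delta$ in a diameter.

Let $M$ be the flat closed 3-disc centered at $o$, perpendicular to this diameter, whose radius is half that of $\Delta$. Let $A$ be its boundary 2-sphere. Then $B\cap M=\{o\}$, and $\gamma$ crosses $M$ transversally at $o$. In particular, $A$ lies in

$$\Omega=S^4\setminus B=h\big(O\setminus(\Delta'\cup\gamma_0)\big). \tag{9.2}$$

In polar coordinates about $q$, the set $O\setminus(\Delta'\cup\gamma_0)$ is the product of a punctured 3-sphere and an open interval. Hence $\Omega$ is a topological cell.

*Step 3. No smooth cell in $S^4\setminus A$ contains $B$.*

A Möbius transformation sending a point of $A$ to infinity turns $A$ into a plane and $M$ into a three-dimensional half-space bounded by that plane. Polar coordinates about the plane identify $S^4\setminus A$ smoothly with $\mathbb R^3\times(\mathbb R/\mathbb Z)$, and $M\setminus A$ with $\mathbb R^3\times\{0\}$. Let

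$$\Pi:\mathbb R^3\times\mathbb R\to S^4\setminus A$$

be the universal covering. The sets $C$ and $D$ miss $M$. Denote their lifts to $\mathbb R^3\times(j,j+1)$ by $C_j$ and $D_j$.

Suppose that $W\subset S^4\setminus A$ is a smooth cell containing $B$. It is simply connected, so it lifts to an open set $\widetilde W$ that $\Pi$ maps diffeomorphically onto $W$. Since $C$ is connected, we can choose the lift so that $C_0\subset\widetilde W$.

The arc $\gamma\subset W$ crosses $M$ exactly once, so its lift starting in $C_0$ ends in $D_1$ or $D_{-1}$. Since $D$ is connected, $\widetilde W$ contains that copy of $D$. Since $\Pi$ is injective on $\widetilde W$, it follows that

$$C_0\subset\widetilde W,\qquad D_0\cap\widetilde W=\emptyset. \tag{9.3}$$

Choose a compact interval $J\subset(0,1)$ with $C_0\cup D_0\subset\mathbb R^3\times J$, and a diffeomorphism $\kappa:\mathbb R\to(0,1)$ equal to the identity on $J$. The embedding $I\times\kappa$ fixes $C_0\cup D_0$ pointwise, and $\Pi$ is injective on its range. By (9.3),

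$$W'=\Pi\big((I\times\kappa)\widetilde W\big)$$

is a smooth cell that contains $C$ and misses $D$. Thus $K\subset W'\subset h(O)\subset U$, contrary to (9.1).

*Step 4. No smooth cell in $S^4\setminus B$ contains $A$.*

Otherwise $A$ would lie in a smoothly embedded closed 4-ball that misses $B$. By (T3), the complement of this ball in $S^4$ would be a smooth cell. It would contain $B$ and miss $A$, contrary to Step 3.

*Step 5. Conclusion.*

Take a homeomorphism $\varphi:\mathbb R^4\to\Omega$ with $A\subset\varphi(B_1)$. By (T6), $\varphi|_{\overline{B_1}}$ extends to a homeomorphism $\Psi$ of $S^4$. The sets $\Psi^{-1}(A)$ and $\Psi^{-1}(B)$ lie in different components of $S^4\setminus\partial B_1$.

Choose $w\in\partial B_1$, and identify $S^4\setminus\{\Psi(w)\}$ with $\mathbb R^4$ by a Möbius transformation. In this copy of $\mathbb R^4$, the set $A$ is still a round 2-sphere, and $B$ is compact. Following $\Psi^{-1}$ by a Möbius transformation that sends $w$ to infinity gives a homeomorphism of $\mathbb R^4$ that carries $A$ and $B$ into opposite open half-spaces.

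A set in an open half-space can be contracted linearly within that half-space. Conjugation by a homeomorphism of $\mathbb R^4$ preserves $\Phi$. Hence neither of $A$, $B$ links the other, which proves (i).

By Steps 3 and 4 and Proposition 8.1, both $(A,B)$ and $(B,A)$ are Cerami pairs. Let $G\in C^1(\mathbb R^4,\mathbb R)$ satisfy (1.1). It is automatically bounded on bounded sets, so the first pair gives a Cerami sequence at a level $\ge b_0$. Since

$$\sup_B(-G)=-b_0\le-a_0=\inf_A(-G),$$

the second pair gives a Cerami sequence of $G$ at a level $\le a_0$. This proves (ii). □

## References

[1] M. Brown, "A proof of the generalized Schoenflies theorem," *Bulletin of the American Mathematical Society*, vol. 66, pp. 74–76, 1960.

[2] G. Cerami, "An existence criterion for the critical points on unbounded manifolds," *Istituto Lombardo. Accademia di Scienze e Lettere. Rendiconti A*, vol. 112, pp. 332–336, 1978 (Italian).

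[3] S. DeMichelis and M. H. Freedman, "Uncountably many exotic $R^4$'s in standard 4-space," *Journal of Differential Geometry*, vol. 35, pp. 219–254, 1992.

[4] R. Deville, G. Godefroy, and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[5] R. D. Edwards and R. C. Kirby, "Deformations of spaces of imbeddings," *Annals of Mathematics*, vol. 93, pp. 63–88, 1971.

[6] R. E. Gompf, "Topologically trivial proper 2-knots," arXiv:2112.06051.

[7] R. E. Gompf and A. I. Stipsicz, *4-Manifolds and Kirby Calculus*, American Mathematical Society, Providence, RI, 1999.

[8] M. W. Hirsch, *Differential Topology*, Springer, New York, 1976.

[9] V. L. Klee, "Some topological properties of convex sets," *Transactions of the American Mathematical Society*, vol. 78, pp. 30–45, 1955.

[10] J. Milnor, "Differential topology," in *Lectures on Modern Mathematics, Vol. II*, pp. 165–183, Wiley, New York, 1964.

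[11] E. E. Moise, "Affine structures in 3-manifolds. V. The triangulation theorem and Hauptvermutung," *Annals of Mathematics*, vol. 56, pp. 96–114, 1952.

[12] J. Munkres, "Obstructions to the smoothing of piecewise-differentiable homeomorphisms," *Annals of Mathematics*, vol. 72, pp. 521–554, 1960.

[13] M. Schechter, "New linking theorems," *Rendiconti del Seminario Matematico della Università di Padova*, vol. 99, pp. 255–269, 1998.

[14] M. Schechter, "The use of Cerami sequences in critical point theory," *Abstract and Applied Analysis*, vol. 2007, Article ID 58948, 28 pages, 2007.

[15] M. Schechter and K. Tintarev, "Pairs of critical points produced by linking subsets with applications to semilinear elliptic problems," *Bulletin de la Société Mathématique de Belgique. Série B*, vol. 44, pp. 249–261, 1992.

[16] M. Schechter and K. Tintarev, "Linking in Hilbert space," *Proceedings of the American Mathematical Society*, vol. 134, pp. 403–410, 2006.

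[17] M. Schechter and K. Tintarev, "Finding linking sets," *International Journal of Mathematics and Mathematical Sciences*, vol. 2006, Article ID 24623, 13 pages, 2006.

[18] J. Stallings, "The piecewise-linear structure of Euclidean space," *Proceedings of the Cambridge Philosophical Society*, vol. 58, pp. 481–488, 1962.

[19] K. Tintarev, "Isotopic linking and critical points of functionals," *Nonlinear Analysis*, vol. 30, pp. 4145–4149, 1997.
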